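# Distinguishing a wild bootstrap sample from a genuine sample in a general analysis of covariance model with possibly heteroskedastic and nonnormal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The wild bootstrap is usually justified for one statistic at a time. We ask whether the bootstrap sample as a whole can be told from a genuine sample of errors. We consider random signs attached to leverage-adjusted residuals, in a linear model with heteroskedastic errors that have smooth symmetric densities. The answer depends on the numerical precision, and the threshold is sharp. Let $m$ be the largest number of disjoint subsamples that each identify the regression parameters. With a precision of $(1-\nu)m$ binary digits, $\nu>0$, the total variation distance between the two samples tends to zero. With $(1+\nu)m$ digits it tends to one. Below the threshold, the absolute residuals are also asymptotically independent of the least squares estimator. This yields a necessary and sufficient condition for bootstrap consistency that applies to arbitrary statistics. For homoskedastic normal errors we find the leading term of the distance. It has order $1/N$ when the residuals are scaled by $(1-p_{jj})^{-1/2}$, and order $N^{-1/2}$ for every other exponent.

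**Keywords**

Absolute residuals, Analysis of covariance, Number partitioning, Resampling, Total variation, Wild bootstrap

## 1 Introduction

### 1.1 The wild bootstrap in the analysis of covariance

Many studies compare several groups while adjusting for covariates, with error variances that differ between subjects. For this analysis of covariance (ANCOVA) setting, Zimmermann et al. (2019) combined the Wald-type statistic of White (1980) with a wild bootstrap (Wu, 1986; Liu, 1988; Mammen, 1993). They multiply the $j$-th residual by $(1-p_{jj})^{-1/2}$, where $p_{jj}$ is its leverage, and attach a random sign. They proved that the resulting test is asymptotically valid.

Their last appendix reports an unusual experiment. Biases and variances of the bootstrap estimators were computed *unconditionally*, by averaging over both the data and the signs. For homoskedastic normal errors and at least 15 subjects per group, the values almost coincide with those of the original estimators.

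This suggests a broader question. An observer who knows the design and the error distributions is handed $N$ numbers. They are either the true errors of an experiment or one wild bootstrap sample. Can the observer tell which?

With exact numbers the answer is yes, since one of the $2^N$ sign patterns turns the rescaled bootstrap sample into a vector orthogonal to the design. We determine the precision needed to see this, and show that at any lower precision no difference can be detected.

### 1.2 Residuals, random signs and number partitioning

With symmetric errors, sign changes give exact tests if the hypothesis specifies all regression coefficients (Davidson and Flachaire, 2008). If some coefficients are estimated, the available guarantees rest on the form of the statistic or on a limit theorem for it (Mammen, 1993; Canay et al., 2017; Toulis, 2019). Toulis (2019) is closest in purpose, as he compares randomization of residuals with randomization of the true errors. When variance ratios are unrestricted, wild bootstrap tests can have size one (Pötscher and Preinerstorfer, 2023). We keep these ratios bounded.

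It is also known that symmetry removes the effect of parameter estimation from certain functions of the *absolute* residuals. Examples are the Levene and Glejser statistics (Carroll and Schneider, 1985; Godfrey, 1996) and the empirical distribution function (Johansen and Nielsen, 2016). We are not aware of such a result for their entire $N$-dimensional distribution. Total variation has been used to judge synthetic samples in a different problem, sample amplification (Axelrod et al., 2022).

Recovering the hidden signs is a planted version of random number partitioning. The smallest signed sum of $N$ random numbers is about $2^{-N}$ (Karmarkar et al., 1986; Borgs et al., 2001), and that of $N$ Gaussian vectors in $\mathbb R^c$ is about $2^{-N/c}$ (Costello, 2009). Planted models are studied by Kızıldağ (2023) and Abbe et al. (2021). In our problem the vectors are multiples of the rows of a fixed design matrix, and the planting is done by least squares. The threshold then depends on the combinatorial structure of the design.

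### 1.3 Objectives

We have three aims. First, we establish the precision threshold (Section 2). Second, we use it to characterize the statistics for which the wild bootstrap is consistent (Section 3). Third, we show that under normality the residual scaling used by Zimmermann et al. (2019) improves the rate of approximation (Section 4). Section 5 gives an example. All proofs are in the Appendix.

## 2 The wild bootstrap sample in the general ANCOVA model

Consider the linear model
$$\mathbf Y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon,$$
where $\mathbf X$ is a nonrandom $N\times c$ matrix of rank $c$, and $c$ is fixed as $N\to\infty$. The ANCOVA model with $a$ groups and $r$ covariates has $\mathbf X=(\bigoplus_{i=1}^a\mathbf 1_{n_i},\mathbf Z)$ and $c=a+r$. Let $\hat{\boldsymbol\beta}$ be the least squares estimator, $\mathbf P=(p_{ij})$ the hat matrix, and $\mathbf u=(\mathbf I-\mathbf P)\boldsymbol\epsilon$ the residual vector. The wild bootstrap sample is
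$$\mathbf Y^*=\mathbf T\mathbf D\mathbf u,\qquad \mathbf D=\operatorname{diag}\{(1-p_{jj})^{-1/2}\},$$
where $\mathbf T$ is diagonal with independent Rademacher entries, independent of the data.

We model a precision of $b_N$ binary digits by blurring the residuals. Let $\boldsymbol\zeta\sim N(\mathbf 0,\mathbf I_N)$ be independent of everything else, and put
$$\delta=2^{-b_N},\qquad \mathbf U_\delta=\mathbf D(\mathbf u+\delta\boldsymbol\zeta),\qquad \mathbf Y^*_\delta=\mathbf T\mathbf U_\delta .$$
We always assume $\delta\le N^{-2}$. Write $|\mathbf v|$ for the vector of absolute values of $\mathbf v$, and $\|\mathbf v\|$ for its Euclidean norm. The quantity of interest is the total variation distance between the unconditional laws,
$$\Delta_N=d_{TV}(\mathbf Y^*_\delta,\boldsymbol\epsilon).$$
For symmetric errors both vectors have uniformly random signs, so that $\Delta_N=d_{TV}(|\mathbf U_\delta|,|\boldsymbol\epsilon|)$.

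Call a set of $c$ observations a *basis* if the corresponding rows of $\mathbf X$ are linearly independent. Let $m_N$ be the largest number of pairwise disjoint bases. We use the following assumptions, in which $K$ does not depend on $N$.

- **(A1)** The errors $\epsilon_j=\sigma_je_j$ are independent, with $K^{-1}\le\sigma_j\le K$. Each $e_j$ has one of finitely many fixed densities. Each of these densities $f$ is symmetric and absolutely continuous, has variance one, and satisfies $\int(1+x^2)f'(x)^2/f(x)\,dx<\infty$.
- **(A2)** The entries of $\mathbf X$ are bounded by $K$ in absolute value, and the eigenvalues of $\mathbf X'\mathbf X/N$ are at least $K^{-1}$.
- **(A3)** The smallest absolute value of a nonzero $c\times c$ minor of $\mathbf X$ is at least $e^{-o(N)}$.

Under (A2), $m_N$ has exact order $N$ (Lemma 2).

**Theorem 1.** *Assume (A1) and (A2), and let $\tilde{\boldsymbol\epsilon}$ be an independent copy of $\boldsymbol\epsilon$.*

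1. *There is $\kappa>0$ such that, if $b_N\le\kappa N$, then*
$$d_{TV}\big((\hat{\boldsymbol\beta},|\mathbf U_\delta|),\ (\hat{\boldsymbol\beta},|\tilde{\boldsymbol\epsilon}|)\big)\to0. \tag{1}$$
*In particular, $\Delta_N\to0$.*
2. *If (A3) also holds, then (1) is true whenever $\limsup b_N/m_N<1$.*
3. *If $b_N-m_N-\log_2N\to\infty$, then $\Delta_N\to1$.*

The threshold can also be stated without blurring.

**Corollary 1.** *Assume (A1)–(A3) and fix $0<\nu<1$. There is a coupling of $\mathbf Y^*$ with a vector $\boldsymbol\epsilon^\circ$ distributed as $\boldsymbol\epsilon$ such that*
$$\Pr\big(\|\mathbf Y^*-\boldsymbol\epsilon^\circ\|\le2^{-(1-\nu)m_N}\big)\to1 .$$
*For every coupling, $\Pr\big(\|\mathbf Y^*-\boldsymbol\epsilon^\circ\|\le2^{-(1+\nu)m_N}\big)\to0$.*

By comparison, the obvious choice $\boldsymbol\epsilon^\circ=\mathbf T\boldsymbol\epsilon$ leaves a distance of order one.

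### 2.1 Interpretation of the assumptions and of the threshold

**(A1)** allows subject-specific variances and group-specific distribution families. It covers the normal, logistic and double exponential laws, and $t$ laws with more than two degrees of freedom. Symmetry is needed because $\mathbf Y^*$ is always symmetric. Some smoothness is needed as well. In the location model with uniform errors on $[-1,1]$, the largest absolute residual exceeds one with probability tending to one.

**(A2)** is the usual design condition. Zimmermann et al. (2019) derive it from bounded covariates, comparable group sizes and a nondegenerate within-group covariance matrix.

**(A3)** is needed only for the sharp constant. In the ANCOVA model it holds if the covariates are recorded to $k=o(N)$ decimal places, because the minors are then integer multiples of $10^{-rk}$.

The number $m_N$ is explicit in common designs (Lemma 2).

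- **Layouts without covariates.** Here $m_N=\min_in_i$.
- **ANCOVA with covariates in general position.** Suppose that any $k$ observations coming from exactly $g$ groups give rank $\min(k,g+r)$. This holds almost surely for independent covariate vectors with densities. Then
$$m_N=\min\{n_1,\dots,n_a,\lfloor N/(a+r)\rfloor\}. \tag{2}$$

Rademacher multipliers are essential. Any other multiplier $T$ with mean zero and variance one has $E|T|<1$. The mean absolute value of the sample then separates bootstrap samples from genuine ones, by the law of large numbers.

## 3 Consistency of the wild bootstrap for arbitrary statistics

For a Borel set $A\subset\mathbb R^N$, the bootstrap estimate of $\Pr(\boldsymbol\epsilon\in A)$ has mean squared error
$$\operatorname{MSE}_\delta(A)=E\big\{\Pr(\mathbf Y_\delta^*\in A\mid\mathbf Y,\boldsymbol\zeta)-\Pr(\boldsymbol\epsilon\in A)\big\}^2 .$$
The case $\delta=0$ is the unmodified bootstrap. Put $v(A)=\operatorname{Var}\{\Pr(\boldsymbol\epsilon\in A\mid|\boldsymbol\epsilon|)\}$. This quantity does not involve the design or the residuals.

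**Theorem 2.** *Assume (A1) and (A2). The following statements hold for every Borel set $A$.*

1. $|\operatorname{MSE}_\delta(A)-v(A)|\le\Delta_N$.
2. $|\operatorname{MSE}_0(A)-v(A)|\le3\Delta_N+2\Pr\{\operatorname{dist}(\boldsymbol\epsilon,\partial A)\le N\delta\}+O(N^{-1})$, *with a remainder that does not depend on $A$.*

*Moreover, let $G$ be a real statistic with $G(\mathbf Y)=G(\boldsymbol\epsilon)$ under the null hypothesis. Put $p^*=\Pr\{G(\mathbf Y^*_\delta)\ge G(\mathbf Y)\mid\mathbf Y,\boldsymbol\zeta\}$ and $\mathcal E_N=\sup_x\operatorname{MSE}_\delta(\{G\ge x\})$, where $\delta=0$ is allowed. Then, under the null hypothesis,*
$$\Pr(p^*\le\alpha)\le\alpha+2\mathcal E_N^{1/3}.$$

Thus, below the threshold, the blurred bootstrap is consistent for a sequence of events $A_N$ **if and only if** $v(A_N)\to0$. In words, the events must be asymptotically independent of the absolute errors. No smoothness or limit distribution is required of the statistic, which may include model selection or tuning steps. The same equivalence holds for the unmodified bootstrap, provided that an exponentially thin neighbourhood of $\partial A_N$ has vanishing probability.

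Theorem 1 also bears on the residual checks that precede an ANCOVA. If the errors are identically distributed, any permutation test of homoskedasticity computed from $|\mathbf U_\delta|$ has level at most $\alpha+\Delta_N$, whatever its statistic. By (1), conditioning on the outcome of such a check has no asymptotic effect on the law of $\hat{\boldsymbol\beta}$, as long as that outcome has probability bounded away from zero.

## 4 The scaling of the residuals

Theorem 1 does not single out the matrix $\mathbf D$. Its role appears in the rate of convergence.

**Theorem 3.** *Assume (A2) and $\boldsymbol\epsilon\sim N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma$ fixed. There is $\kappa>0$ such that the following statements hold if $b_N\le\kappa N$.*

1. *With independent standard normal variables $y_1,\dots,y_N$,*
$$\Delta_N=\tfrac12E|\Lambda|+O(N^{-3/2}),\qquad \Lambda=\tfrac12\sum_{i<j}p_{ij}^2(y_i^2-1)(y_j^2-1).$$
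*Moreover, $\Delta_N\asymp N^{-1}$.*
2. *If $\mathbf D$ is replaced by $\boldsymbol\Gamma\mathbf D$, with $\boldsymbol\Gamma$ positive, diagonal and nonrandom, the distance equals*
$$d_{TV}(\boldsymbol\Gamma\boldsymbol\epsilon,\boldsymbol\epsilon)+O(N^{-1}).$$
*It is therefore $O(N^{-1})$ if and only if $\|\boldsymbol\Gamma^2-\mathbf I\|_F=O(N^{-1})$. For the scaling $(1-p_{jj})^{-k/2}$ with fixed $k\ne1$, it has exact order $N^{-1/2}$.*

Raw residuals correspond to $k=0$, and the HC3 scaling to $k=2$. A factor common to all residuals cancels in a studentized statistic. For such statistics the choice of $k$ matters only when the leverages differ.

## 5 Illustrative example

Take four groups of size $n$. Without covariates, $m_N=n$. With two covariates in general position, $m_N=\lfloor2n/3\rfloor$. To leading order, the threshold for $n=40$ is then about eight decimal digits, whereas for $n=5$ it is about one.

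For $a$ groups of size $n$ without covariates, $p_{ij}=1/n$ within groups and $p_{ij}=0$ otherwise. Hence $2n\Lambda$ converges in distribution to $\chi^2_a-a$, with bounded second moments. Theorem 3 gives
$$\Delta_N\sim\frac{E|\chi_a^2-a|}{4n},$$
which is $4e^{-2}/n\approx0.54/n$ for $a=4$.

The table below lists values reported in Appendix 6 of Zimmermann et al. (2019). They refer to four groups, two covariates and homoskedastic normal errors.

| $n$ | Variance of adjusted means (original / bootstrap) | Variance of the variance estimators (original / bootstrap) |
|---|---|---|
| 40 | 0.17 / 0.17 | 2.02 / 2.02 |
| 15 | 0.46 / 0.45 | 2.06 / 2.07 |
| 5 | 1.31 / 1.32 | 2.20 / 2.55 |

These values are in line with our results. They are only an illustration, since total variation does not by itself control unbounded functions.

## 6 Concluding remarks

For smooth symmetric errors, a wild bootstrap sample is asymptotically a genuine sample, up to a precision that is exponential in the number of disjoint identifying subsamples. Below that precision, estimating $\boldsymbol\beta$ is never the reason why the bootstrap fails for a statistic. It fails exactly when random sign changes of the true errors would also fail to reproduce the sampling distribution. Under the null hypothesis, the results apply to the restricted bootstrap as well, with $\mathbf X$ replaced by the null design.

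Our error assumptions are stronger than those needed for the Wald-type statistic alone. We have obtained a rate only for homoskedastic normal errors. We have not treated a growing number of covariates or the window $b_N=m_N+o(N)$.

## Appendix: Proofs

Throughout, $m=m_N$, $b=b_N$, and $C$ denotes constants that do not depend on $N$. Put $\mathbf Q=\mathbf X(\mathbf X'\mathbf X)^{-1/2}$, with rows $\mathbf q_j'$. Then
$$\mathbf Q'\mathbf Q=\mathbf I_c,\qquad \mathbf P=\mathbf Q\mathbf Q',\qquad \|\mathbf q_j\|^2=p_{jj}\le C/N .$$
Since $\det(\mathbf X'\mathbf X)\le(K^2N)^c$, assumption (A3) carries over to $\mathbf Q$. We use two standard facts.

- **(F1)** For product densities, $d_{TV}(\prod f_j,\prod\tilde f_j)^2\le\sum_j\|f_j^{1/2}-\tilde f_j^{1/2}\|_2^2$.
- **(F2)** An $N\times d$ matrix with orthonormal columns has a $d\times d$ minor of absolute value at least $N^{-d/2}$. Indeed, the squared minors sum to one by the Cauchy–Binet formula.

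### A.1 Two lemmas

**Lemma 1.** *Let $f_j$ be the density of $\epsilon_j$, and $g_j=f_j^{1/2}$. Uniformly in $j$:*

*(a) $f_j\le C$, $\|g_j(\cdot+s)-g_j\|_2\le C|s|$, and $\|\lambda^{1/2}g_j(\lambda\,\cdot)-g_j\|_2\le C|\lambda-1|$ for $\frac12\le\lambda\le2$;*

*(b) $\big\|\{\frac12f_j(\cdot+s)+\frac12f_j(\cdot-s)\}^{1/2}-g_j\big\|_2=o(|s|)$ as $s\to0$.*

*Proof.* There are finitely many shapes, and the scales lie in $[K^{-1},K]$. It therefore suffices to treat one density $f=g^2$. By (A1), $g$ is locally absolutely continuous, and $g'$ and $xg'$ are in $L^2$. Integrating the derivatives with respect to $s$ and $\lambda$ gives the two $L^2$ bounds in (a). Also $f\le\int|f'|\le2\|g'\|_2$.

For (b), we have $g(\cdot\pm s)=g\pm sg'+o(|s|)$ in $L^2$. The triangle inequality in $\mathbb R^2$ shows that the square root in (b) is within $o(|s|)$ of $(g^2+s^2g'^2)^{1/2}$ in $L^2$. The quotient $\{(g^2+s^2g'^2)^{1/2}-g\}/|s|$ lies between $0$ and $|g'|$. It tends to zero where $g>0$, and $g'=0$ almost everywhere on $\{g=0\}$. Dominated convergence completes the proof. ∎

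**Lemma 2.** *The column space of $\mathbf X$ has a subspace of some dimension $d\ge1$ whose vectors vanish outside a common set of $s<(m+1)d$ coordinates. Moreover, $1/\max_jp_{jj}-1<m\le N/c$, and the formulas in Section 2.1 hold.*

*Proof.* We apply the base packing theorem of Edmonds (1965). It states that $k$ disjoint bases exist if and only if
$$N-\#F\ge k\,(c-\operatorname{rank}\mathbf X_F)\quad\text{for every set } F \text{ of rows}. \tag{3}$$
Choose $F$ violating (3) for $k=m+1$. Put $s=N-\#F$ and $d=c-\operatorname{rank}\mathbf X_F$. Then $s<(m+1)d$, so $d\ge1$, and $\{\mathbf X\boldsymbol\beta:\mathbf X_F\boldsymbol\beta=\mathbf 0\}$ is the required subspace.

The projection onto this subspace is dominated by $\mathbf P$ and vanishes on $F$. Taking traces gives $d\le s\max_jp_{jj}$, and hence the lower bound on $m$. The upper bound is obvious.

In the ANCOVA model every basis meets every group, so $m$ is at most the right-hand side $k$ of (2). Conversely, let $F$ meet $g$ groups. If its rank is $g+r$, then (3) follows from $N-\#F\ge(a-g)\min_in_i$. If its rank is $\#F$, then (3) follows from $N-\#F\ge kc-\#F\ge k(c-\#F)$. Layouts without covariates are the case $r=0$. ∎

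### A.2 Proof of Theorem 1, statements 1 and 2

We first reduce (1) to two assertions about shifted errors. We then prove the first by a Hellinger bound and the second by Fourier inversion.

**Step 1: Reduction.** By (F1) and Lemma 1(a),
$$d_{TV}(\mathbf D\tilde{\boldsymbol\epsilon},\tilde{\boldsymbol\epsilon})\le C\Big(\sum_jp_{jj}^2\Big)^{1/2}\to0 .$$
Also, $\hat{\boldsymbol\beta}$ is a function of $\mathbf Q'\boldsymbol\epsilon$. It therefore suffices to compare $(\mathbf Q'\boldsymbol\epsilon,|\mathbf u+\delta\boldsymbol\zeta|)$ with $(\mathbf Q'\boldsymbol\epsilon,|\tilde{\boldsymbol\epsilon}|)$.

Conditioning on $\boldsymbol\zeta$ and using the same two results gives
$$d_{TV}\big((\boldsymbol\epsilon,\boldsymbol\zeta),(\boldsymbol\epsilon-\delta\boldsymbol\zeta,\boldsymbol\zeta)\big)\le C\delta\sqrt N\to0 .$$
Replacing $\boldsymbol\epsilon$ by $\boldsymbol\epsilon-\delta\boldsymbol\zeta$ turns $(\mathbf Q'\boldsymbol\epsilon,\mathbf u+\delta\boldsymbol\zeta)$ into $(\boldsymbol\tau,\mathbf V)$, where
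$$\boldsymbol\tau=\mathbf Q'\boldsymbol\epsilon-\delta\mathbf Q'\boldsymbol\zeta,\qquad \mathbf V=\boldsymbol\epsilon-\mathbf Q\boldsymbol\tau .$$
So it is enough to prove that $d_{TV}\big((\boldsymbol\tau,|\mathbf V|),(\boldsymbol\tau,|\tilde{\boldsymbol\epsilon}|)\big)\to0$.

Let $f=\prod f_j$, and let $\varphi_\delta$ be the $N(\mathbf 0,\delta^2\mathbf I_c)$ density. The pair $(\boldsymbol\epsilon,\boldsymbol\tau)$ has density $f(\mathbf e)\varphi_\delta(\mathbf Q'\mathbf e-\mathbf t)$. Hence $(\boldsymbol\tau,\mathbf V)$ has density
$$f(\mathbf y+\mathbf Q\mathbf t)\,\varphi_\delta(\mathbf Q'\mathbf y).$$
For nonrandom $\mathbf t$, put $\mathbf W=\boldsymbol\epsilon-\mathbf Q\mathbf t$. Let $\mu_{\mathbf t}$ be the density of $|\mathbf W|$, and define
$$h_{\mathbf t}=E\{\varphi_\delta(\mathbf Q'\mathbf W)\mid|\mathbf W|\},$$
which is a function of $|\mathbf W|$. Then $(\boldsymbol\tau,|\mathbf V|)$ has density $\mu_{\mathbf t}h_{\mathbf t}$, and $\boldsymbol\tau$ has density $\pi(\mathbf t)=Eh_{\mathbf t}$. Twice the distance in question is at most
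$$\int\big\{E|h_{\mathbf t}-Eh_{\mathbf t}|+\pi(\mathbf t)\|\mu_{\mathbf t}-\mu_{\mathbf 0}\|_1\big\}\,d\mathbf t .$$
The integrand is at most $4\pi(\mathbf t)$, and $E\|\boldsymbol\tau\|^2\le C$. It remains to show that, for every fixed $L$ and uniformly in $\|\mathbf t\|\le L$,
$$\|\mu_{\mathbf t}-\mu_{\mathbf 0}\|_1\to0\qquad\text{and}\qquad E|h_{\mathbf t}-Eh_{\mathbf t}|\to0. \tag{4}$$
All bounds below are uniform in such $\mathbf t$.

**Step 2: The absolute values are insensitive to the shift.** Put $s_j=\mathbf q_j'\mathbf t$. Then $\sum s_j^2\le L^2$ and $\max|s_j|=O(N^{-1/2})$. By symmetry, $|W_j|$ has density $f_j(x+s_j)+f_j(x-s_j)$ on $x>0$. Lemma 1(b) and (F1) give
$$\|\mu_{\mathbf t}-\mu_{\mathbf 0}\|_1^2=o(1)\sum_j s_j^2 .$$
This proves the first part of (4).

**Step 3: Conditional characteristic functions.** Given $|\mathbf W|$, the signs of the $W_j$ are independent, with means
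$$\eta_j=\frac{f_j(|W_j|+s_j)-f_j(|W_j|-s_j)}{f_j(|W_j|+s_j)+f_j(|W_j|-s_j)} .$$
The inequality $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$ and Lemma 1(a) give $E\eta_j^2\le Cs_j^2=O(N^{-1})$. Define
$$\psi_j(w)=E\{e^{\mathrm iwW_j}\mid|W_j|\}=\cos(w|W_j|)+\mathrm i\eta_j\sin(w|W_j|),$$
and $\Psi(\boldsymbol\omega)=\prod_j\psi_j(\mathbf q_j'\boldsymbol\omega)$. Fourier inversion yields
$$h_{\mathbf t}=(2\pi)^{-c}\int_{\mathbb R^c}\Psi(\boldsymbol\omega)\,e^{-\delta^2\|\boldsymbol\omega\|^2/2}\,d\boldsymbol\omega. \tag{5}$$

Put $\rho_j(w)=E|\psi_j(w)|^2=1-E\{(1-\eta_j^2)\sin^2(wW_j)\}$. We claim that there is $\gamma>0$, not depending on $L$, and for each $\theta>0$ a constant $R_\theta$, such that for large $N$ and all $j$,
$$\rho_j(w)\le e^{-\gamma\min(w^2,1)}\quad\text{for all }w,\qquad \rho_j(w)\le\tfrac12+\theta\quad\text{for }|w|\ge R_\theta. \tag{6}$$

Let $\chi_j$ be the characteristic function of $\epsilon_j$. Then
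$$\rho_j(w)\le\tfrac12\{1+|\chi_j(2w)|\}+E\eta_j^2 .$$
The Riemann–Lebesgue lemma gives the second bound in (6). For every $w_0>0$ we also have $\sup_j\sup_{|w|\ge w_0}|\chi_j(2w)|<1$, which gives the first bound for $|w|\ge w_0$.

For small $w$, choose $x_0$ such that $E(W_j^2;|W_j|\le x_0)\ge1/(2K^2)$ for all $j$ and large $N$. Put $w_0=\pi/(2x_0)$. For $|w|\le w_0$,
$$1-\rho_j(w)\ge\frac{4w^2}{\pi^2}\Big(\frac1{2K^2}-x_0^2E\eta_j^2\Big).$$
This proves (6).

**Step 4: Low and intermediate frequencies.** Choose $\kappa_1>0$ such that $\max_j|\mathbf q_j'\boldsymbol\omega|\le1$ whenever $\|\boldsymbol\omega\|\le\kappa_1\sqrt N$. Fix $R$, and split (5) at the radii $R$ and $\kappa_1\sqrt N$.

Let $\|\boldsymbol\omega\|\le R$ and $w_j=\mathbf q_j'\boldsymbol\omega$. The factors of $\Psi$ are independent and have modulus at most one. Hence, for every $x>0$,
$$\operatorname{Var}\Psi(\boldsymbol\omega)\le\sum_jE|\psi_j(w_j)-1|^2\le\sum_jw_j^2\Big\{\tfrac14w_j^2x^4+x^2E\eta_j^2+2E(W_j^2;|W_j|>x)\Big\}.$$
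Here $\sum w_j^2\le R^2$, $\max|w_j|\to0$, and the $W_j^2$ are uniformly integrable. Letting $N\to\infty$ and then $x\to\infty$ shows that the variance tends to zero uniformly. So this region contributes $o(1)$ to $E|h_{\mathbf t}-Eh_{\mathbf t}|$.

For $R<\|\boldsymbol\omega\|\le\kappa_1\sqrt N$, (6) gives $E|\Psi(\boldsymbol\omega)|\le e^{-\gamma\|\boldsymbol\omega\|^2/2}$. The contribution of this region is arbitrarily small when $R$ is large.

**Step 5: High frequencies.** Let $H$ be the part of (5) over $\Omega=\{\|\boldsymbol\omega\|>\kappa_1\sqrt N\}$. We must show that $E|H|\to0$.

By (F2), there is a basis $B_0$ with $|\det\mathbf Q_{B_0}|\ge N^{-c/2}$. The vector $\boldsymbol\xi=\sum_{j\in B_0}\mathbf q_jW_j$ then has a density bounded by $CN^{c/2}$. Define the random function
$$J(\mathbf x)=(2\pi)^{-c}\int_\Omega e^{\mathrm i\boldsymbol\omega'\mathbf x}\prod_{j\notin B_0}\psi_j(\mathbf q_j'\boldsymbol\omega)\,e^{-\delta^2\|\boldsymbol\omega\|^2/2}\,d\boldsymbol\omega .$$
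It is independent of $\boldsymbol\xi$, and $H=E\{J(\boldsymbol\xi)\mid|\mathbf W|\}$. Jensen's inequality and Plancherel's theorem give
$$(E|H|)^2\le CN^{c/2}E\|J\|_2^2\le CN^{c/2}\int_\Omega\Pi(\boldsymbol\omega)\,e^{-\delta^2\|\boldsymbol\omega\|^2}d\boldsymbol\omega, \tag{7}$$
where $\Pi(\boldsymbol\omega)=\prod_{j\notin B_0}\rho_j(\mathbf q_j'\boldsymbol\omega)$.

The sum $\sum_j\min\{(\mathbf q_j'\boldsymbol\omega)^2,1\}$ is nondecreasing along rays. It equals $\kappa_1^2N$ on the boundary of $\Omega$. Thus, by (6),
$$\Pi(\boldsymbol\omega)\le Ce^{-\gamma\kappa_1^2N}\qquad\text{on }\Omega. \tag{8}$$
The right-hand side of (7) is therefore at most $CN^{c/2}\delta^{-c}e^{-\gamma\kappa_1^2N}$. This proves statement 1, with $\kappa=\gamma\kappa_1^2/(2c)$.

For statement 2, let $b\le(1-\nu)m$ for some $\nu>0$ and all large $N$. There are $k=m-c$ disjoint bases $B_1,\dots,B_k$ that avoid $B_0$, and $k/m\to1$. Choose $\theta\in(0,\frac12)$ so small that, for large $N$,
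$$(\tfrac12+\theta)^{(1-\theta)k}\le2^{-(1-\nu)m}\le\delta .$$
Write $\Pi=\Pi^\theta\Pi^{1-\theta}$, and bound $\Pi^\theta$ by (8). To the other factor we apply Hölder's inequality over the $k$ bases, a device from anti-concentration theory (cf. Halász, 1977):
$$\int\Pi^{1-\theta}e^{-\delta^2\|\boldsymbol\omega\|^2}d\boldsymbol\omega\le\max_{1\le l\le k}\int\prod_{j\in B_l}\rho_j(\mathbf q_j'\boldsymbol\omega)^{(1-\theta)k}\,e^{-\delta^2\|\boldsymbol\omega\|^2}d\boldsymbol\omega .$$
Substitute $w_j=\mathbf q_j'\boldsymbol\omega$ for $j\in B_l$, and note that $\|\boldsymbol\omega\|^2\ge\sum_{j\in B_l}w_j^2$. By (6) and (A3), the $l$-th integral is at most
$$|\det\mathbf Q_{B_l}|^{-1}\Big\{2R_\theta+\sqrt\pi\,\delta^{-1}(\tfrac12+\theta)^{(1-\theta)k}\Big\}^c\le e^{o(N)},$$
uniformly in $l$. Hence (7) is at most $\exp\{-\theta\gamma\kappa_1^2N+o(N)\}$, which tends to zero. This completes the proof of (4) and of statement 2. ∎

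### A.3 Proof of Theorem 1, statement 3, and of Corollary 1

Let the columns of the $N\times d$ matrix $\mathbf Q_0$ be an orthonormal basis of the subspace in Lemma 2. Define
$$\mathcal A=\big\{\mathbf v:\ \|\mathbf Q_0'\mathbf S\mathbf D^{-1}\mathbf v\|\le\delta\sqrt N\text{ for some diagonal sign matrix }\mathbf S\big\}.$$
Since $\mathbf Q_0'\mathbf u=\mathbf 0$, we have $\mathbf Q_0'\mathbf T\mathbf D^{-1}\mathbf Y_\delta^*=\delta\mathbf Q_0'\boldsymbol\zeta$. Thus $\Pr(\mathbf Y^*_\delta\in\mathcal A)\to1$.

Only $s$ entries of $\mathbf S$ matter. For fixed $\mathbf S$, the vector $\mathbf Q_0'\mathbf S\mathbf D^{-1}\boldsymbol\epsilon$ has a density bounded by $CN^{d/2}$. This follows by conditioning on all errors outside a set of $d$ rows given by (F2). A union bound yields
$$\Pr(\boldsymbol\epsilon\in\mathcal A)\le C2^s(N\delta)^d\le C(2^{m+1-b}N)^d\to0 .$$
This proves statement 3.

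For the first part of the corollary, take $b=(1-\nu/2)m$. Couple $\mathbf Y^*_\delta$ and $\boldsymbol\epsilon^\circ$ so that they are equal with probability $1-\Delta_N$. With probability tending to one,
$$\|\mathbf Y^*-\mathbf Y^*_\delta\|=\delta\|\mathbf D\boldsymbol\zeta\|\le N\delta\le2^{-(1-\nu)m}.$$
For the second part, take $b=(1+\nu)m$. As $\mathbf Q_0'\mathbf T\mathbf D^{-1}\mathbf Y^*=\mathbf 0$, the inequality $\|\mathbf Y^*-\boldsymbol\epsilon^\circ\|\le\delta$ implies $\boldsymbol\epsilon^\circ\in\mathcal A$. The probability of this event tends to zero. ∎

### A.4 Proof of Theorem 2

Put $\phi(\mathbf v)=\Pr(\mathbf T\mathbf v\in A)$. The bootstrap estimate is $\phi(|\mathbf U_\delta|)$. By symmetry, $\Pr(\boldsymbol\epsilon\in A\mid|\boldsymbol\epsilon|)=\phi(|\boldsymbol\epsilon|)$. The function $\{\phi-\Pr(\boldsymbol\epsilon\in A)\}^2$ takes values in $[0,1]$, so its expectations at $|\mathbf U_\delta|$ and at $|\boldsymbol\epsilon|$ differ by at most $\Delta_N$. This is statement 1.

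Next,
$$|\operatorname{MSE}_0(A)-\operatorname{MSE}_\delta(A)|\le2\Pr\{\mathbb 1_A(\mathbf Y^*)\ne\mathbb 1_A(\mathbf Y^*_\delta)\}.$$
If the indicators differ, then $\|\mathbf D\boldsymbol\zeta\|>N$ or $\operatorname{dist}(\mathbf Y^*_\delta,\partial A)\le N\delta$. The first event has probability $O(N^{-1})$. The second has probability at most $\Delta_N+\Pr\{\operatorname{dist}(\boldsymbol\epsilon,\partial A)\le N\delta\}$. This gives statement 2.

Finally, let $0<y<1-\alpha$, and choose $x$ with
$$\Pr\{G(\boldsymbol\epsilon)>x\}\le\alpha+y\le\Pr\{G(\boldsymbol\epsilon)\ge x\}.$$
If $p^*\le\alpha$ and $G(\boldsymbol\epsilon)\le x$, then the bootstrap underestimates $\Pr\{G(\boldsymbol\epsilon)\ge x\}$ by at least $y$. Markov's inequality gives
$$\Pr(p^*\le\alpha)\le\alpha+y+\mathcal E_N/y^2 .$$
This bound is trivial for $y\ge1-\alpha$. Letting $y\downarrow\mathcal E_N^{1/3}$ finishes the proof. ∎

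### A.5 Proof of Theorem 3

We may assume $\sigma=1$, since rescaling changes $\delta$ only by a constant factor. Write
$$\operatorname{Cov}(\mathbf U_\delta)=\mathbf D(\mathbf I-\mathbf P+\delta^2\mathbf I)\mathbf D=\mathbf I+\mathbf M .$$
By the choice of $\mathbf D$,
$$M_{jj}=O(N^{-4}),\qquad M_{ij}=-p_{ij}\{1+O(N^{-1})\}\quad(i\ne j).$$
Moreover, $\mathbf M=-\mathbf P+\mathbf M_0$ with operator norm $\|\mathbf M_0\|\le C/N$, and the eigenvalues of $\mathbf M$ lie in $[\delta^2-1,C/N]$.

**Step 1: The second moment of the likelihood ratio.** Let $\mathcal L$ be the density of $\mathbf Y^*_\delta$ relative to $N(\mathbf 0,\mathbf I)$. We use the second moment method for Gaussian mixtures, as in Perry et al. (2018). Under $N(\mathbf 0,\mathbf I)$, the likelihood ratios of $N(\mathbf 0,\mathbf I+\mathbf M_1)$ and $N(\mathbf 0,\mathbf I+\mathbf M_2)$ have inner product $\det(\mathbf I-\mathbf M_1\mathbf M_2)^{-1/2}$, provided that $\|\mathbf M_1\|,\|\mathbf M_2\|<1$. Therefore
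$$E\mathcal L^2=E\det\{\mathbf I-(\mathbf M\mathbf S)^2\}^{-1/2}, \tag{9}$$
where $\mathbf S$ is diagonal with independent Rademacher entries.

By the Cauchy–Schwarz inequality, the integrand in (9) is at most $\det(\mathbf I-\mathbf M^2)^{-1/2}$. This is at most $C\delta^{-c}$, because all but $c$ eigenvalues of $\mathbf M$ are $O(N^{-1})$.

Put $z=\|\mathbf Q'\mathbf S\mathbf Q\|_F+N^{-1/2}$, which is at most $\sqrt c+1$. Hoeffding's inequality gives
$$\Pr(z>x+N^{-1/2})\le Ce^{-Nx^2/C},$$
and hence $Ez^6=O(N^{-3})$. Let $t_k=\operatorname{tr}\{(\mathbf M\mathbf S)^k\}$. We claim that
$$|t_k|\le(C_0z)^k\qquad\text{for all }k\ge2 .$$
To see this, expand $(-\mathbf P\mathbf S+\mathbf M_0\mathbf S)^k$ into $2^k$ products. The product without $\mathbf P$ has trace at most $N(C/N)^k\le(Cz)^k$ in absolute value. The trace of any other product is, up to sign, the trace of a product of $c\times c$ matrices $\mathbf Q'\mathbf S(\mathbf M_0\mathbf S)^l\mathbf Q$, in which the numbers $l+1$ sum to $k$. Each such matrix has norm at most $(Cz)^{l+1}$. This proves the claim.

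On the event $\{C_0z\le\frac12\}$, the integrand in (9) equals
$$\exp\Big(\sum_{k\ge1}\frac{t_{2k}}{2k}\Big)=1+\frac{t_2}2+\frac{t_4}4+\frac{t_2^2}8+O(z^6).$$
The complementary event has probability at most $Ce^{-N/C}$. On it, $t_2$ and $t_4$ are bounded and the integrand is at most $C\delta^{-c}$. Its contribution is therefore exponentially small if $\kappa$ is small enough.

Put $v_N=\sum_{i<j}p_{ij}^4$. Only terms in which the signs are paired have nonzero expectation, and terms containing a diagonal entry of $\mathbf M$ are negligible. Thus
$$Et_2=O(N^{-3}),\qquad Et_4=2v_N+O(N^{-3}),\qquad Et_2^2=4v_N+O(N^{-3}).$$
It follows that $E(\mathcal L-1)^2=v_N+O(N^{-3})$.

**Step 2: The leading term.** Under $N(\mathbf 0,\mathbf I)$, we have $E\Lambda=0$ and $E\Lambda^2=v_N$. The Gaussian fourth moment formula gives
$$E(\mathcal L\Lambda)=\tfrac12\sum_{i<j}p_{ij}^2\,(2M_{ij}^2+M_{ii}M_{jj})=v_N+O(N^{-3}).$$
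Hence $E(\mathcal L-1-\Lambda)^2=O(N^{-3})$, and
$$\Delta_N=\tfrac12E|\mathcal L-1|=\tfrac12E|\Lambda|+O(N^{-3/2}).$$

We have $|p_{ij}|\le C/N$ and $\sum_{i\ne j}p_{ij}^2\to c$. Together with the Cauchy–Schwarz inequality, these give $v_N\asymp N^{-2}$. A Gaussian polynomial of degree four satisfies $\|\Lambda\|_4\le9\|\Lambda\|_2$ (Janson, 1997, Chapter 5). Hölder's inequality then gives $\|\Lambda\|_2/81\le E|\Lambda|\le\|\Lambda\|_2$. This proves statement 1.

**Step 3: Other scalings.** Since $d_{TV}(\boldsymbol\Gamma\mathbf Y^*_\delta,\boldsymbol\Gamma\boldsymbol\epsilon)=\Delta_N$, the formula in statement 2 follows from the triangle inequality. By Theorem 1.1 of Devroye et al. (2018), $d_{TV}(\boldsymbol\Gamma\boldsymbol\epsilon,\boldsymbol\epsilon)$ lies between $1/100$ and $3/2$ times $\min\{1,\|\boldsymbol\Gamma^2-\mathbf I\|_F\}$. For $\Gamma_{jj}^2=(1-p_{jj})^{1-k}$ with $k\ne1$,
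$$\|\boldsymbol\Gamma^2-\mathbf I\|_F\sim|k-1|\Big(\sum_jp_{jj}^2\Big)^{1/2}\asymp N^{-1/2}. \qquad∎$$
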